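# How Much of a Crowd Can Be Used? Instance-Optimal Abuse Detection from Crowdsourced Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh, Kale and McAfee showed that abusive content can be identified from the votes of raters of unknown accuracy, provided that one rater is known to be better than random. Their error bound depends on the crowd through its size and its total competence. But competence is useful only if it can be located, and with few items much of it cannot. How much of a given crowd can be used?

We answer this with an explicit function $\Lambda$ of the sorted competences and the number of items. One algorithm, which is not told the competences, has error exponentially small in $\Lambda$ for every crowd. If the accuracies are bounded away from 0 and 1, every term of its guarantee is necessary for every crowd, even for an algorithm that knows the list of competences. The upper and lower bounds agree up to constant factors in $\Lambda$ and in the number of items. The algorithm runs in polynomial time throughout the range of the original theorem, and in a further range where a few good raters are hidden among many useless ones. An online version attains the exact error exponent of an oracle that knows all accuracies, under an explicit condition on the crowd.

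## 1 Introduction

A site that receives more comments than its staff can read must rely on readers' votes to find abuse. Some readers vote carefully, many vote almost at random, and some vote against the truth. The site has to learn whose votes matter from the votes themselves.

Ghosh, Kale and McAfee [9] modeled this with $n$ agents and $T$ items. Agent $i$ is correct with an unknown probability $\psi_i$, and agent 1 is known to have $\gamma=\psi_1-1/2>0$. Let $\kappa=\sum_i(2\psi_i-1)^2$. Their main result [9, Theorem 3.1] is that, with probability $1-\eta$, a spectral algorithm errs on a fraction

$$O\left(\sqrt{\frac{\log n\,\log(4/\eta)}{\kappa}}+\frac{n}{\kappa T}\right) \tag{1}$$

of the items. It assumes $T>2\gamma^{-2}\log(4/\eta)$, $\kappa\gtrsim\log n\log(4/\eta)$ and $\kappa^2\gtrsim n\log n$.

Later work on clustering gives an error exponentially small in $\min\{\kappa,T\kappa^2/n\}$ [10, 16]. This rate reflects the hardest case, in which competence is spread thinly over everyone. Other crowds with the same $n$ and $\kappa$ are far easier, and a real crowd may mix many levels of ability. What is the best possible error for the crowd that a site actually has?

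**Our Contributions.** Sort the agents' competences as $\kappa_{(1)}\ge\dots\ge\kappa_{(n)}$, and let $K_k$ be the sum of the first $k$. The answer is governed by the *usable competence*

$$\Lambda(T)=\max_{1\le k\le n}\ \min\left\{K_k,\ \frac{T}{n}\,K_k^2\,e^{T\kappa_{(k)}}\right\}.$$

Assuming only $T>2\gamma^{-2}\log(4/\eta)$, we replace (1) by

$$2e^{-c\Lambda(cT)}+\frac{C\log(4/\eta)}{(1+\Lambda(cT))\,T},$$

where $c$ and $C$ are absolute constants (Theorem 3.1). We then show that both terms, and the assumption on $T$, are necessary up to constants for *each* crowd with accuracies bounded away from 0 and 1 (Theorem 5.1). The crowd is an arbitrary fixed list, with no prior distribution and no sparsity assumption. Both results are non-asymptotic, and both allow each rating to be present only with probability $p$.

For example, suppose that $\sqrt{n/\log n}$ agents, including agent 1, have $|\psi_i-1/2|=1/4$, and the rest flip coins. Bound (1) is vacuous until $T$ is of order $\sqrt{n\log n}$. The guarantees in [3, 10, 15, 16, 21] need $T$ at least of order $\log n$. Our results show that $\Theta(\log\log n)$ items are necessary and sufficient for vanishing error, and that near-linear time suffices here.

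In general the algorithm starts with an exhaustive search. Theorem 3.2 removes this search under either of two explicit conditions, one of which covers the whole range of [9]. Finally, Theorem 4.1 gives the exact oracle exponent, less an explicit additive loss.

**Organization.** The model is in §2. In §3 we present the algorithm, analyze it (§3.1) and give its efficient version (§3.2). The online algorithm is in §4 and the lower bound in §5. Two longer proofs are in the appendices.

**Related Work.** The model is the one-coin case of that of Dawid and Skene [5]. Dalvi et al. [4] treated more general assignments. Karger, Oh and Shah [14] obtained exponentially small error for randomly drawn agents on random regular assignments. Gao and Zhou [8] obtained error $e^{-\kappa/2}$ when $T\ge n^2\log T$, under further conditions. Zhang et al. [21] and Bonald and Combes [3] estimate every agent's accuracy. Gao, Lu and Zhou [7] found the exact exponent for known accuracies, and attained it adaptively when $T$ is large. Shah, Balakrishnan and Wainwright [18] choose a group of top agents from the data, in the regime $T\ge n$. They also propose the study of local minimax errors in their broader model.

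The closest results concern mixtures of two distributions, with agents playing the role of coordinates. The exponent $\min\{\kappa,T\kappa^2/n\}$ is due to Giraud and Verzelen [10]. Ndaoud [16] found its sharp form and a matching worst-case lower bound for Gaussian noise. The term $k=n$ in $\Lambda$ already recovers this rate up to constants.

For Gaussian signals with a single nonzero magnitude, asymptotic boundaries were found by Donoho and Jin [6] and Ingster, Pouet and Tsybakov [12] with labeled data, and by Jin, Ke and Wang [13] without labels. Löffler, Wein and Bandeira [15] proved exponential rates for sparse signals, and showed that one strong coordinate makes the problem computationally easy. We take the idea of thresholding coordinates from this literature. The scale $\log(1+n/k^2)$ behind our example is familiar from sparse detection [1].

To our knowledge, matching bounds for every fixed list of competences are new. Our lower bound concerns randomly permuted product distributions. Han and Niles-Weed [11] compare such distributions with i.i.d. ones, whereas we compare two of them directly.

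## 2 Model

Item $t\in\{1,\dots,T\}$ has an unknown quality $q_t\in\{-1,1\}$. The ratings are independent, with

$$u_{ti}=\begin{cases}q_t&\text{w.p. }p\psi_i\\-q_t&\text{w.p. }p(1-\psi_i)\\0&\text{w.p. }1-p.\end{cases}$$

The rating probability $p\in(0,1]$ is known, and the main theorem of [9] concerns $p=1$. About $\psi$ we know only that $\gamma=\psi_1-1/2>0$. Put $\mu_i=2\psi_i-1$.

**Definition 2.1** (Usable competence). *The competence of agent $i$ is $\kappa_i=p\mu_i^2$. Let $\kappa_{(1)}\ge\dots\ge\kappa_{(n)}$ be the sorted values, $K_k=\sum_{j\le k}\kappa_{(j)}$ and $\kappa=K_n$. For real $g>0$,*

$$\Lambda(g)=\max_{1\le k\le n}\min\left\{K_k,\ \frac gn K_k^2e^{g\kappa_{(k)}}\right\}.$$

Think of the best $k$ agents as a committee. The first term is its value if its members are known. The second is its value when they must be sought among $n$ agents using $g$ items. The function $\Lambda$ is nondecreasing, and $\min\{\kappa,g\kappa^2/n\}\le\Lambda(g)\le\kappa$.

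**Notation.** $U=[u_{ti}]$ has columns $u_i$, and $U_A$ and $q_A$ are the restrictions to a set $A$ of items. Scalar functions act on vectors coordinatewise, and $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants, and $C_\rho$ depends only on $\rho$. Within proofs, $C$ and $C_\rho$ may change from line to line.

We use Bernstein's inequality in the following form. If $Z$ is a sum of independent variables in $[-1,1]$ whose second moments add up to at most $\sigma^2$, then

$$\Pr[Z-\mathbb EZ\ge y]\le\exp\left(-\tfrac14\min\{y,\ y^2/\sigma^2\}\right)\qquad(y\ge0). \tag{2}$$

This follows from $e^z\le1+z+z^2$ on $[-1,1]$ and Markov's inequality.

## 3 Estimating $q$

We label items by a weighted vote. For weights $v\in[-1,1]^n$, define

$$H_v(y)=\min\left\{y,\ \frac{y^2}{p\|v\|^2}\right\},\qquad Q(v)=H_v(p\,|v\cdot\mu|),$$

with $H_0=0$. We call $Q(v)$ the *strength* of $v$. By (2), a fixed $v$ with the right overall sign mislabels an item with probability at most $e^{-Q(v)/4}$.

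To find strong weights we start from a *seed* $x$, a guess of the qualities of some items, and threshold each agent's agreement with $x$. Let $m=\lfloor T/3\rfloor$, and let $\mathcal G$ be the set of powers of two in $[1,6m]$. For $a\in\mathcal G\cup\{0\}$ and $b\in\mathcal G$, put

$$f_{a,b}(z)=\operatorname{sgn}(z)\,\min\{(|z|-a)_+,\ b\}/b .$$

The right threshold depends on the crowd. We choose it by measuring how decisive the resulting votes are on other items, which requires no labels.

**Procedure Select$(\mathcal X,A,B)$.** Here $A,B$ are disjoint sets of $m$ items, and $\mathcal X\subseteq\{-1,0,1\}^A$.

1. For every $x\in\mathcal X$ and every pair $(a,b)$, form the *candidate* $v=f_{a,b}(U_A^\top x)$ and reset $v_1$ to 0.
2. Return a candidate with the largest *score* $H_v(\operatorname{median}_{t\in B}|(Uv)_t|)$.

**Algorithm Committee-Rating.** Split the items into three blocks whose sizes differ by at most one. For each block $A_0$, take a set of $m$ items from each of the other two, call these sets $A$ and $B$, and proceed as follows.

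1. With $\mathcal X=\{-1,1\}^B$, compute $v'=\text{Select}(\mathcal X,B,A)$ and $x=\operatorname{sgn}(U_Av')$.
2. Compute $v=\text{Select}(\{x\},A,B)$ and $s=\operatorname{sgn}(U_{A_0}v)$.
3. Output $q'_{A_0}=s$ if $\sum_{t\in A_0}s_tu_{t1}\ge0$, and $q'_{A_0}=-s$ otherwise.

Only the seed set in Step 1 is expensive. We shrink it in §3.2.

### 3.1 Analysis

The proof has three parts. A seed correlated with $q$ produces a strong candidate. Select then returns a candidate that is nearly as strong. Both facts hold simultaneously for all seeds relevant to Step 2, so it does not matter that $x$ depends on the data. Finally, agent 1 fixes the sign.

The first lemma is proved in Appendix A. Throughout, $\alpha=2^{-16}$.

**Lemma 3.1.** *There are absolute constants $c_1,C_1$ with the following property. Fix $x\in\{-1,0,1\}^A$ with $x\cdot q_A\ne0$, let $g=(x\cdot q_A)^2/\|x\|^2$, and suppose $\Lambda(\alpha g)\ge C_1$. Then there is a pair $(a,b)$ such that, with probability at least $1-2\exp(-c_1g\Lambda(\alpha g))$, every $v\in[-1,1]^n$ that differs from $f_{a,b}(U_A^\top x)$ in at most two coordinates has $Q(v)\ge c_1\Lambda(\alpha g)$.*

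**Lemma 3.2.** *Let $m\ge4$ and $L\ge C_2$, where $C_2$ is an absolute constant. With probability at least $1-e^{-2m}$, the following holds for all $\mathcal X\subseteq\{-1,0,1\}^A$. If some candidate from $\mathcal X$ has strength at least $25L$, then $v=\text{Select}(\mathcal X,A,B)$ satisfies*

$$Q(v)\ge L\qquad\text{and}\qquad|\operatorname{sgn}(U_Bv)\cdot q_B|\ge m/2 .$$

*Proof.* Condition on $U_A$. All possible seeds together give at most $3^m(6m+1)^2\le e^{3m}$ candidates. For a nonzero candidate $v$, define $y_v$ by $H_v(y_v)=L$. Call $t\in B$ *atypical* for $v$ if $|q_t(Uv)_t-p\,v\cdot\mu|\ge y_v$.

By (2), the probability of at least $m/4$ atypical items is at most $2^m(2e^{-L/4})^{m/4}$, which is at most $e^{-5m}$ for large $C_2$. So with probability at least $1-e^{-2m}$, every nonzero candidate has fewer than $m/4$ atypical items. Its median is then within $y_v$ of $p|v\cdot\mu|$.

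The function $H_v$ is increasing, and $rH_v(y)\le H_v(ry)\le r^2H_v(y)$ for $r\ge1$. A candidate of strength at least $25L$ therefore has $p|v\cdot\mu|\ge5y_v$, median at least $4y_v$, and score at least $4L$. The winner also has score at least $4L$. Hence its median is at least $2y_v$, so $p|v\cdot\mu|\ge y_v$ and $Q(v)\ge L$. On each item that is not atypical for the winner, $q_t(Uv)_t$ is nonzero and has the sign of $v\cdot\mu$. This gives the second claim. □

We can now prove the main upper bound.

**Theorem 3.1.** *There are absolute constants $c,C$ such that the following holds for all $n,p,\psi$ and $q$. Let $\eta\in(0,1)$, assume $T>\frac{2}{p\gamma^2}\log(4/\eta)$, and put $\Lambda=\Lambda(cT)$. With probability at least $1-\eta$, Committee-Rating satisfies*

$$\frac1T|\{t:q'_t\ne q_t\}|\ \le\ 2e^{-c\Lambda}+\frac{C\log(4/\eta)}{(1+\Lambda)T}. \tag{3}$$

*Proof.* Let $C_3$ be a large absolute constant, and take $c\le\min\{\alpha/28,\ c_1/200,\ (\log2)/C_3\}$. If $\Lambda<C_3$, the right side of (3) is at least 1. So assume $\Lambda\ge C_3$.

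Since $p\gamma^2\le1/4$, the hypothesis gives $T\ge12$. Hence $m\ge4$ and $m\ge2T/7$. It also gives $\eta>4e^{-T/8}$, so $e^{-2m}\le\eta/100$. Call an event *negligible* if its probability is at most $\eta/100$. Fix a block $A_0$.

*The weights.* Call $x\in\{-1,1\}^A$ *good* if $|x\cdot q_A|\ge m/2$. A good seed has $g\ge m/4$, so $\Lambda(\alpha g)\ge\Lambda$. By Lemma 3.1, every good seed yields a candidate of strength at least $c_1\Lambda$, except with probability $2^{m+1}e^{-c_1m\Lambda/4}\le e^{-2m}$. The same holds on $B$. Since $q_B\in\mathcal X$, outside these two negligible events,

$$\text{some candidate in Step 1 has strength at least }25C_2. \tag{4}$$

We apply Lemma 3.2 twice, excluding two more negligible events. With $L=C_2$ and the roles of $A$ and $B$ exchanged, it shows that Step 1 produces a good $x$. With $L=c_1\Lambda/25$, it shows that Step 2 produces $v$ with $Q(v)\ge L$. We keep this value of $L$.

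*The labels.* Condition on $U_A$ and $U_B$, and let $\sigma=\operatorname{sgn}(v\cdot\mu)$. The events $\sigma s_t\ne q_t$ for $t\in A_0$ are independent, and each has probability at most $e^{-L/4}$. Their number $W$ satisfies $\mathbb Ee^{LW/8}\le\exp(|A_0|e^{-L/8})$. So, outside a negligible event,

$$W\le\frac8L\left(|A_0|e^{-L/8}+\log\frac{100}{\eta}\right). \tag{5}$$

Since $\log(100/\eta)\le2m$, this gives $W\le24|A_0|/L\le|A_0|/32$.

*The sign.* Because $v_1=0$, the pair $(\sigma,s)$ is independent of agent 1's ratings on $A_0$. Condition on it, and let $\beta=\sigma s\cdot q_{A_0}/|A_0|\ge15/16$. For $Z=\sigma\sum_{t\in A_0}s_tu_{t1}$,

$$\Pr[Z\le0]\le\inf_{\lambda\ge0}\exp\big(p|A_0|(\cosh\lambda-1-2\gamma\beta\sinh\lambda)\big)\le e^{-2p\gamma^2\beta^2|A_0|}\le e^{-p\gamma^2T/2}<\frac\eta4 .$$

Here we used $\inf_\lambda(\cosh\lambda-z\sinh\lambda)=\sqrt{1-z^2}\le1-z^2/2$ and $|A_0|\ge2T/7$. When $Z>0$, Step 3 outputs $\sigma s$.

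Over the three blocks, the failure probability is at most $3\eta/4+15\eta/100$. Summing (5) over the blocks gives (3). □

To compare with [9], let $p=1$. Their bound is nontrivial only if $T\kappa/n>2$, and then $\Lambda(cT)\ge c\kappa$. In that range (3) is at most $2e^{-\Omega(\kappa)}+O(\log(4/\eta)/(\kappa T))$, with neither of their assumptions on $\kappa$. Theorem 3.1 also applies when $T\kappa^2/n\to0$, where the exponent of [10, 16] tends to zero.

### 3.2 Finding Seeds Efficiently

In the *fast version* of the algorithm, $\mathcal X$ consists of the $n$ columns of $U_B$ and the sign pattern of a top eigenvector of $U_BU_B^\top$. The latter is the estimate of [9]. Apart from computing the eigenvectors, the running time is $O(n^2T\log^2T)$.

**Theorem 3.2.** *The constants $c,C$ can be chosen so that Theorem 3.1 also holds for the fast version under either of the following conditions:*

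*(a) $p=1$ and $T\kappa^2/n\ge C$;*

*(b) some agent $j$ has $\kappa_jT\ge C\log(4/\eta)$ and $\Lambda(c\kappa_jT)\ge C$.*

*Proof.* The seed set was used only to obtain (4), and the probability budget allows one more negligible event per block. As before, assume $\kappa\ge\Lambda\ge C_3$. In this proof all vectors are restricted to $B$.

(a) As computed in [9], $\mathbb E[U_BU_B^\top]=\kappa qq^\top+(n-\kappa)I$. For a unit vector $y$, the variables $\xi_i=y\cdot u_i-\mu_i\,y\cdot q$ are independent, centered and sub-Gaussian with parameter 1. Moreover,

$$y^\top\big(U_BU_B^\top-\mathbb E[U_BU_B^\top]\big)y=2(y\cdot q)\sum_i\mu_i\xi_i+\sum_i(\xi_i^2-\mathbb E\xi_i^2).$$

We have $|y\cdot q|\le\sqrt m$. By the sub-Gaussian and sub-exponential tail bounds [20, Chapter 2], this expression exceeds $\kappa m/64$ in absolute value with probability at most $4\exp(-c'm\min\{\kappa,m\kappa^2/n\})$, for an absolute constant $c'$. Take a union bound over a $1/4$-net of the sphere with at most $9^m$ points. Except with probability $e^{-2m}$, the deviation matrix has norm at most $\kappa m/32$.

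Comparing Rayleigh quotients, a top unit eigenvector $z$ then has $(z\cdot q)^2/m\ge15/16$. So $\|z\mp q/\sqrt m\|^2\le1/8$ for one choice of sign, and $\operatorname{sgn}(z)$ differs from $\pm q$ in at most $m/8$ places. It is a good seed, and (4) follows.

(b) Take $x=u_j$. By (2), except with probability $3e^{-m\kappa_j/16}$, we have $|x\cdot q|\ge mp|\mu_j|/2$ and $\|x\|^2\le2mp$. Then $g\ge m\kappa_j/8$ and $\alpha g\ge c\kappa_jT$. Condition on $x$, and apply Lemma 3.1 to the matrix in which column $j$ is replaced by an independent copy. The actual candidate differs from the resulting vector only in coordinates 1 and $j$. For large $C$, (4) therefore fails with probability at most $5e^{-m\kappa_j/16}\le\eta/100$. □

The algorithm need not know which agent satisfies (b). If any agent has competence bounded below by a constant, polynomial time costs only a constant factor in $T$. If (b) holds for $j=1$, that single seed suffices, and the time is $O(nT\log^2T)$.

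## 4 An Online Algorithm

We now use $q'$ to label new items as they arrive, with the exact constant in the exponent. In this section $\psi\in[\rho,1-\rho]^n$ for a known $\rho>0$. Put

$$\mathcal I=-\sum_i\log\left(1-p+p\sqrt{1-\mu_i^2}\right).$$

When $\psi$ is known, the optimal rule is a vote with log-odds weights [17]. For $p=1$, its error is $e^{-(1+o(1))\mathcal I}$ as $\mathcal I\to\infty$ [7]. Like [9], we plug estimates into this rule. The estimates use a penalty of Birgé and Massart's type [2], namely $\operatorname{pen}(j)=64j\log(en/j)/(pT)$, with $\operatorname{pen}(0)=0$. Here $y_J$ denotes $y$ with the coordinates outside $J$ set to zero.

**Algorithm Committee-Predict.**

1. Compute $q'$ by Committee-Rating. Let $y_i$ be $q'\cdot u_i/(pT)$, clipped to $[-1,1]$.
2. By sorting, find a set $J$ of agents maximizing $\|y_J\|^2-4\operatorname{pen}(|J|)$. Let $\tilde\mu$ be $y_J$ clipped to $[2\rho-1,1-2\rho]$.
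3. Label a new item $t$ by $\operatorname{sgn}\big(\sum_iu_{ti}\operatorname{artanh}\tilde\mu_i\big)$.

### 4.1 Analysis

**Theorem 4.1.** *Let $\Delta=\min_{0\le k\le n}\{\kappa-K_k+k\log(en/k)/T\}$, where the term for $k=0$ is $\kappa$. Assume the hypothesis of Theorem 3.1, and also that of Theorem 3.2 if the fast version is used. With probability at least $1-2\eta$ over the first $T$ items, each new item is mislabeled with probability at most*

$$\exp\big(-\mathcal I+C_\rho(1+\Delta)\big).$$

*Proof.* First put a fixed $x\in\{-1,1\}^T$ in place of $q'$. Let $\beta=x\cdot q/T$, $\theta=\beta\mu$ and $\xi=y-\theta$. Since $|\xi_i|\le2$, (2) gives $\Pr[|\xi_i|\ge z]\le2e^{-pTz^2/8}$. Hence $\mathbb Ee^{pT\xi_i^2/16}\le3$. By Markov's inequality and a union bound,

$$\|\xi_S\|^2\le\operatorname{pen}(|S|)+32/p\quad\text{for all }x\text{ and all sets }S\text{ of agents},$$

except with probability $2^Te^{-2T}\sum_{j\ge1}(3/e^3)^j\le e^{-T}\le\eta$. Assume this and (3), and take $x=q'$.

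Let $k$ attain $\Delta$, and let $R$ be the best $k$ agents. The choice of $J$ gives $\|y-y_J\|^2+4\operatorname{pen}(|J|)\le\|y-\theta_R\|^2+4\operatorname{pen}(k)$. Expanding,

$$\|y_J-\theta\|^2\le\|\theta-\theta_R\|^2+2\xi\cdot(y_J-\theta_R)+4\operatorname{pen}(k)-4\operatorname{pen}(|J|).$$

The cross term is at most $4\|\xi_J\|^2+4\|\xi_R\|^2+\frac12\|y_J-\theta\|^2+\frac12\|\theta-\theta_R\|^2$. Therefore

$$p\|y_J-\beta\mu\|^2\le3(\kappa-K_k)+16p\operatorname{pen}(k)+512\le C(1+\Delta).$$

Next we show that $(1-\beta)^2\kappa\le C(1+\Delta)$. With $c$ from Theorem 3.1, this is immediate if $\Delta\ge c\kappa/4$. Otherwise $k\ge1$, $K_k\ge3\kappa/4$ and $cT\kappa\ge4k\log(en/k)$. Let $l\le k$ be the last index with $\kappa_{(l)}\ge\kappa/(4k)$. Then $K_l\ge\kappa/2$ and

$$cTK_l\,e^{cT\kappa_{(l)}}\ge2k\cdot en/k\ge n .$$

So $\Lambda(cT)\ge\kappa/2$. As $\log(4/\eta)<T$, (3) gives $1-\beta\le C/(1+\kappa)$, which suffices. Clipping moves no coordinate away from $\mu$, so $p\|\tilde\mu-\mu\|^2\le C(1+\Delta)$.

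By Markov's inequality, a new item is mislabeled with probability at most

$$\prod_i\mathbb Ee^{-q_tu_{ti}\operatorname{artanh}\tilde\mu_i}=\prod_i\left(1-p+p\sqrt{1-\mu_i^2+\frac{(\mu_i-\tilde\mu_i)^2}{1-\tilde\mu_i^2}}\right)\le e^{-\mathcal I+C_\rho p\|\tilde\mu-\mu\|^2}.\qquad□$$

Since $\mathcal I\ge\kappa/2$, the oracle exponent is attained whenever $\kappa\to\infty$ and $\Delta=o(\kappa)$. Taking $k=n$ shows that $T\gg n/\kappa$ is enough, whereas the adaptive guarantees in [7] ask for $T$ of order at least $(n/\kappa)^2$. For $k\to\infty$ agents of constant competence among coin flippers, $T\gg\log(en/k)$ is enough.

## 5 A Matching Lower Bound

A *rearrangement* of $\psi$ is obtained by permuting agents $2,\dots,n$ and *reversing* some of them, that is, replacing $\psi_i$ by $1-\psi_i$. This changes neither $\gamma$ nor $\Lambda$. We allow an algorithm to be designed for $\psi$, and require it to work only on the rearrangements of $\psi$.

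Let $P_q$ be the law of $U$ under a uniformly random permutation and independent fair reversals. The key fact is that changing one item's quality reveals only $O(1+\Lambda)$ information.

**Lemma 5.1.** *Let $\psi\in[\rho,1-\rho]^n$. There is $D$, depending only on $\rho$, such that if $q$ and $\bar q$ differ in $\ell$ items, then*

$$\mathrm{KL}(P_q\|P_{\bar q})\le C_\rho\,\ell\,(1+\Lambda(DT)).$$

The proof is in Appendix B. It reveals the identities of the best agents, extracts pure noise from the weaker half of the crowd, and uses that noise to hide each remaining agent.

**Theorem 5.1.** *For every $\rho\in(0,1/2)$ there is $C_\rho$ such that the following holds. Fix $n,T,p$ and $\psi\in[\rho,1-\rho]^n$, and put $\Lambda=\Lambda(C_\rho T)$. Let $0<\eta<1/4$, and let $1\le r\le T/2$ be an integer. Suppose that an algorithm, for every $q$ and every rearrangement of $\psi$, makes fewer than $r$ errors with probability at least $1-\eta$. Then*

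$$T\ge\frac{\log(1/(4\eta))}{C_\rho\,p\gamma^2}\qquad\text{and}\qquad\frac rT\ge\max\left\{e^{-C_\rho(1+\Lambda)},\ \frac{\log(1/(4\eta))}{C_\rho(1+\Lambda)T}\right\}.$$

*Proof.* By averaging, the guarantee holds under each $P_q$. Write the bound of Lemma 5.1 as $\ell J$.

The Bretagnolle–Huber inequality [19, Chapter 2] states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. If $q$ and $\bar q$ differ in at least $2r$ items, no output succeeds for both. Hence $\mathrm{KL}(P_q\|P_{\bar q})\ge\log(1/(4\eta))$. At distance $2r$, this gives $2rJ\ge\log(1/(4\eta))$. For $\bar q=-q$, only the law of column 1 changes, so the divergence is at most $C_\rho p\gamma^2T$. This gives the bound on $T$.

For the remaining bound, draw $q$ uniformly from the vectors with exactly $2r$ negative entries. Each has $\mathrm{KL}(P_q\|P_{\mathbf 1})\le2rJ$, so the mutual information between $q$ and $U$ is at most $2rJ$. A fixed output succeeds for at most a fraction

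$$\pi=\frac{(eT/r)^r}{(T/2r)^{2r}}=(4er/T)^r$$

of these vectors. If $r/T<e^{-4J-5}$, Fano's inequality bounds the success probability by $(2rJ+\log2)/\log(1/\pi)\le1/2$, a contradiction. Taking $C_\rho\ge D$ large enough completes the proof. □

The three conclusions match the hypothesis and the two terms of Theorem 3.1. In particular, under that hypothesis, $\Lambda(cT)\gtrsim\log(T/\eta)$ suffices to label every item correctly, and $1+\Lambda(C_\rho T)\gtrsim_\rho\log(T/(4\eta))$ is necessary.

The theorems also determine how many items a crowd needs. The solution of $ze^z=y$ lies between $\frac12\log(1+y)$ and $\log(1+y)$. So for $0<L\le\kappa$, the least $g$ with $\Lambda(g)\ge L$ is within a factor of two of

$$\min_{k:\ K_k\ge L,\ \kappa_{(k)}>0}\ \frac1{\kappa_{(k)}}\log\left(1+\frac{nL\kappa_{(k)}}{K_k^2}\right).$$

For the example in §1 and constant $L$, this is $\Theta(\log\log n)$.

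## 6 Discussion

Usable competence describes the optimal error for each crowd, but only up to constant factors in its value and in its argument. The second kind matters, since $\Lambda$ can grow exponentially with $T$. We obtain the exact exponent only in the range of Theorem 4.1. The constants in the lower bound also deteriorate as accuracies approach 0 or 1.

Outside the conditions of Theorem 3.2, our guarantee uses exhaustive search. Evidence from sparse Gaussian mixtures [15] suggests that some such restriction is unavoidable, but we prove no hardness result.

Finally, [9] allows unequal rating probabilities $p_i$. Filling the missing ratings with fair coins reduces that model to ours, with $p=1$, competences $p_i^2\mu_i^2$, and $p_1\gamma$ in place of $\gamma$. Our upper bounds then apply, but they need not be optimal, because an agent's activity may itself reveal her accuracy.

## References

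[1] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[2] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.

[3] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *NIPS*, 2017.

[4] N. Dalvi, A. Dasgupta, R. Kumar, and V. Rastogi. Aggregating crowdsourced binary ratings. In *WWW*, 2013.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[6] D. Donoho and J. Jin. Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. *PNAS*, 2008.

[7] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

[8] C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764.

[9] A. Ghosh, S. Kale, and P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. In *EC*, 2011. Corrected version.

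[10] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 2019.

[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] Y. Ingster, C. Pouet, and A. Tsybakov. Sparse classification boundaries. arXiv:0903.4807.

[13] J. Jin, Z. T. Ke, and W. Wang. Phase transitions for high dimensional clustering and related problems. *Ann. Statist.*, 2017.

[14] D. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

[15] M. Löffler, A. Wein, and A. Bandeira. Computationally efficient sparse clustering. arXiv:2005.10817.

[16] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.

[17] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 1982.

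[18] N. Shah, S. Balakrishnan, and M. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. arXiv:1606.09632.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Y. Zhang, X. Chen, D. Zhou, and M. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. arXiv:1406.3824.

## A Proof of Lemma 3.1

Since $f_{a,b}$ is odd, we may negate $x$ and individual columns so that $x\cdot q_A>0$ and all $\mu_i\ge0$. Let $k$ attain $\Lambda(\alpha g)$, let $R$ be the best $k$ agents, and put

$$\tau=g\kappa_{(k)},\qquad M=gK_k,\qquad d=p\|x\|^2,\qquad h=p\,x\cdot q_A .$$

Then $\tau\le gp=h^2/d\le h\le d\le m$. The sum $S_i=(U_A^\top x)_i$ has mean $h\mu_i$, and the second moments of its terms add up to $d$. Write $S_i/\sqrt d=\theta_i+\xi_i$ with $\theta_i=h\mu_i/\sqrt d$, so that $\theta_i^2=g\kappa_i$.

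**Parameters.** Let $a$ be the largest element of $\mathcal G\cup\{0\}$ not exceeding $\sqrt{\tau d}/4$. Let $b$ be the least power of two that is at least $\max\{1,2\sqrt{h^2+d}\}$. Then $b\le6\max\{1,d\}$, so $b\in\mathcal G$.

Put $\lambda=a/\sqrt d$ and $\bar b=b/\sqrt d$. We have $\lambda\le\sqrt\tau/4\le\bar b$, and $\theta_i\le\bar b$ for all $i$. Let $w=f_{a,b}(U_A^\top x)$ and $\zeta=\bar bw$. Thus

$$\zeta_i=F(\theta_i+\xi_i),\qquad F(z)=\operatorname{sgn}(z)\min\{(|z|-\lambda)_+,\ \bar b\}.$$

Finally, set $\delta=c_0\min\{1,Me^{\alpha\tau}/n\}$, where $c_0\le\alpha$ is a small absolute constant. The constants $C$ below do not depend on $c_0$. If $gp<1$, then $\tau<1$ and $M/n\le gp$. So in all cases $\delta\le2c_0\min\{1,gp\}$.

**Moment bounds.** Let $Y_i=\min\{|\xi_i|,2\bar b\}$ and $N_i=Y_i\mathbf 1\{Y_i\ge\lambda\}$. We claim that

$$\mathbb E[Y_i^2e^{\delta Y_i^2}]\le C,\qquad\mathbb E[N_i^2e^{\delta N_i^2}]\le Ce^{-4\alpha\tau}. \tag{6}$$

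If $d\ge1$, then $2\bar b\le12\sqrt d$, so (2) gives $\Pr[Y_i\ge z]\le2e^{-z^2/48}$. Hence $\mathbb E[Y_i^2e^{Y_i^2/64}]\le C$. As $\delta\le1/128$, the first bound follows, and the second expectation is at most $Ce^{-\lambda^2/128}$. Also $\lambda\ge\sqrt\tau/8-1$, so $\lambda^2\ge\tau/128-1$, which gives the second bound.

If $d<1$, then $\delta Y_i^2\le2c_0d\cdot144/d\le1$, $\mathbb EY_i^2\le1$ and $\tau<1$. Both bounds follow.

**A symmetric comparison.** Among the nonzero coordinates of $x$, pair each disagreement with $q$ with an agreement. Each pair contributes a symmetric variable to $S_i$, and $h/p$ agreements remain. Replace the terms for these agreements by independent variables equal to $1$ and $-1$ with probability $p/2$ each, and to 0 otherwise. The resulting sum $S_i'$ is symmetric, and it can be coupled so that $S_i\ge S_i'$. The proof of (6) also applies with $S_i'/\sqrt d$ in place of $\xi_i$.

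Now restore the replaced terms one at a time. Each step moves probability $p\mu_i/2$ from $-1$ to $1$. The sum $Z$ of the other terms is an integer with $\mathbb EZ^2\le h^2+d\le b^2/4$, so $\Pr[|Z|\le b-1]\ge3/4$. Each step therefore raises the expectation of the sum, clipped to $[-b,b]$, by at least $3p\mu_i/4$. Let $\zeta_i^\circ$ be $\theta_i+\xi_i$ clipped to $[-\bar b,\bar b]$. We have shown the first of the following inequalities, and the other two hold by definition:

$$\mathbb E\zeta_i^\circ\ge\tfrac34\theta_i,\qquad|\zeta_i^\circ-\theta_i|\le Y_i,\qquad\zeta_i\ge\zeta_i^\circ-\lambda . \tag{7}$$

**The signal.** Let $\Gamma=\sum_i\theta_i\zeta_i$. We use $e^z\le1+z+z^2e^{|z|}$ and $\theta Y\le\theta^2/4+Y^2$. By (6) and (7), for small $c_0$,

$$\mathbb Ee^{-\delta\theta_i(\zeta_i^\circ-\theta_i)}\le1+\tfrac14\delta\theta_i^2+C\delta^2\theta_i^2e^{\delta\theta_i^2/4}\le e^{\delta\theta_i^2/2}.$$

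For $i\in R$ we have $\lambda\le\theta_i/4$, and so $\mathbb Ee^{-\delta\theta_i\zeta_i}\le e^{-\delta\theta_i^2/4}$.

For $i\notin R$ we have $\theta_i^2\le\tau$ and $\zeta_i\ge F(S_i'/\sqrt d)$. The latter variable has mean zero, and its absolute value is at most the analogue of $N_i$ for $S_i'$. Hence

$$\mathbb Ee^{-\delta\theta_i\zeta_i}\le1+C\delta^2\tau e^{\delta\tau/4}e^{-4\alpha\tau}\le1+C\delta^2e^{-\alpha\tau}.$$

Since $\delta ne^{-\alpha\tau}\le c_0M$, independence gives $\mathbb Ee^{-\delta\Gamma}\le\exp(-\delta M/4+Cc_0\delta M)\le e^{-3\delta M/16}$. Thus $\Gamma\ge M/8$, except with probability $e^{-\delta M/16}$.

**The norm.** If $\zeta_i\ne0$, the definition of $F$ gives

$$\operatorname{sgn}(\zeta_i)(\zeta_i-\theta_i)\le\min\{(|\xi_i|-\lambda)_+,\ 2\bar b\}\le N_i .$$

So $\zeta_i^2\le\theta_i\zeta_i+|\zeta_i|N_i$, which implies $\zeta_i^2\le2\theta_i\zeta_i+N_i^2$. By (6),

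$$\mathbb E\exp\Big(\delta\sum_iN_i^2\Big)\le\exp(C\delta ne^{-\alpha\tau})\le e^M .$$

Hence $\sum_iN_i^2\le2M/\delta$, except with probability $e^{-M}$. When also $\Gamma\ge M/8$, we get $\|\zeta\|^2\le2\Gamma+2M/\delta\le18\Gamma/\delta$.

**The strength.** From $b\le8\max\{1,h,\sqrt d\}$ we get $h/b\ge\frac18\min\{1,gp\}\ge\delta$. Therefore

$$p\,w\cdot\mu=\frac hb\cdot\frac\Gamma g\ge\frac{\delta K_k}8,\qquad\frac{(p\,w\cdot\mu)^2}{p\|w\|^2}=\frac{\Gamma^2}{g\|\zeta\|^2}\ge\frac{\delta K_k}{144}.$$

Since $\delta K_k\ge c_0\Lambda(\alpha g)$, we have $Q(w)\ge c_0\Lambda(\alpha g)/144$, except with probability $2\exp(-c_0g\Lambda(\alpha g)/16)$.

Choose $C_1$ so that this forces $Q(w)\ge8$, and let $y=p\,w\cdot\mu\ge Q(w)$. If $v$ differs from $w$ in at most two coordinates, then $p\,v\cdot\mu\ge y-4\ge y/2$ and $p\|v\|^2\le p\|w\|^2+2\le3y^2/Q(w)$. So $Q(v)\ge Q(w)/12$, and the lemma holds with $c_1=c_0/1728$. □

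## B Proof of Lemma 5.1

**One column.** Let $\nu$ be the law of the column of an agent with accuracy $1/2$, and let $|z|$ count the nonzero entries of a column $z$. After a fair reversal, the column of agent $i$ has density

$$L_i^q(z)=\tfrac12\sum_\pm\prod_t(1\pm\mu_iq_tz_t)=\sum_{|S|\text{ even}}\mu_i^{|S|}\prod_{t\in S}q_tz_t$$

with respect to $\nu$. By the AM–GM inequality, $L_i^q(z)\ge\omega_i(z):=(1-\mu_i^2)^{|z|/2}$.

Let $\phi_i=L_i^q-L_i^{\bar q}$. Its expansion contains exactly those $S$ that have odd intersection both with the $\ell$ changed items and with the unchanged ones. For any $y\ge1$, the monomials remain orthogonal under the weight $y^{|z|}$. So

$$\mathbb E_\nu[y^{|z|}\phi_i^2]=4\sum_S(\kappa_iy)^{|S|}(1+p(y-1))^{T-|S|}\le4e^{Tp(y-1)}\sinh(\ell\kappa_iy)\sinh(T\kappa_iy), \tag{8}$$

where the sum is over those $S$. Take $y=(1-\mu_i^2)^{-3/2}$, so that $y-1\le C_\rho\mu_i^2$. Use $\sinh z\le ze^z$ and $\mathbb E_\nu[\omega_i^{-1}]\le e^{Tp(y-1)}$. For a suitable $D\ge4$ depending only on $\rho$, we obtain

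$$V_i:=\mathbb E_\nu[\omega_i^{-3}\phi_i^2]\ \mathbb E_\nu[\omega_i^{-1}]\le C_\rho\,\ell T\kappa_i^2e^{DT\kappa_i/2}. \tag{9}$$

**Three kinds of agent.** Write $\Lambda=\Lambda(DT)$. An agent whose identity is revealed contributes at most $\ell p\mu_i\log\frac{1+\mu_i}{1-\mu_i}\le C_\rho\ell\kappa_i$ to the divergence. If $\kappa\le2(1+\Lambda)$, revealing everyone proves the lemma. So assume $\kappa>2(1+\Lambda)$, which forces $n\ge3$.

Let $k^*\ge0$ be the largest index with $K_{k^*}\le\Lambda$. Then $k^*<n/2$. Rank the agents by competence and divide them as follows.

- The *background* agents are those of rank greater than $n/2$, other than agent 1.
- The *hidden* agents are those of positive competence and rank in $(k^*,n/2]$, other than agent 1.
- The rest are *revealed*. Together they contribute at most $C_\rho\ell(1+\Lambda)$.

Put $\bar K=\sqrt{n\Lambda/(DT)}$. For $k>k^*$ we have $K_k>\Lambda$, so the definition of $\Lambda$ forces

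$$K_k\,e^{DT\kappa_{(k)}/2}\le\bar K. \tag{10}$$

In particular $\kappa\le\bar K$, that is, $DT\kappa^2/n\le\Lambda<\kappa$. Let $o$ be the most competent background agent. Then $\kappa_o\le2\kappa/n<2/(DT)$.

Give hidden agent $j$ the weight $w_j=\kappa_je^{DT\kappa_j/4}$, and let $W$ be the sum of these weights. By (10),

$$W\le\sqrt{\bar K}\sum_k\frac{\kappa_{(k)}}{\sqrt{K_k}}\le2\sqrt{\bar K\kappa}\le2\bar K. \tag{11}$$

**A more informative experiment.** Let $Z=\mathbb E_\nu\omega_o\ge1-T\kappa_o\ge1/2$, and let $\nu'=\omega_o\nu/Z$. Note that $\nu'\le2\nu$. The law of a background column splits as

$$L_i^q\nu=\tfrac Z2\,\nu'+(L_i^q-\omega_o/2)\,\nu ,$$

and both parts are nonnegative. So, independently and with probability $Z/2$, each background column is a *decoy* drawn from $\nu'$, whatever $q$ is. The number $N$ of decoys is binomial, with at least $n/2-1$ trials and success probability at least $1/4$. Hence $\mathbb E[1/(N+1)]\le8/n$.

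Assign $\lfloor Nw_j/W\rfloor$ decoys to each hidden agent $j$, disjointly and by a fixed rule. Shuffle her column uniformly with them. The resulting group has size

$$b_j\ge\max\{1,Nw_j/W\}\ge(N+1)w_j/(2W).$$

Tell the observer which background agents are decoys. Show the observer each shuffled group, and every other column together with its owner. Uniformly permuting the $n-1$ columns other than agent 1's turns this record into a sample from $P_q$. So it suffices to bound the divergence between the two laws of the record. The set of decoys has the same law under $q$ and $\bar q$, and given this set the parts of the record are independent. Their expected divergences therefore add.

**Background agents.** Bound KL by $\chi^2$. A background agent contributes at most

$$\mathbb E_\nu\frac{\phi_i^2}{L_i^{\bar q}-\omega_o/2}\le2\,\mathbb E_\nu[\omega_o^{-1}\phi_i^2]\le2V_o .$$

The last step holds because the sum in (8) is increasing in $\kappa_i$ and in $y$. By (9), the total is at most $C_\rho\ell T\kappa^2/n\le C_\rho\ell\Lambda$.

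**Hidden agents.** Consider the group of agent $j$, of size $b=b_j$. Its density with respect to $\nu'^{\otimes b}$ is $\frac1b\sum_{l}R(z^l)L_j^q(z^l)$, where $R=Z/\omega_o$. Since $\kappa_j\ge\kappa_o$, we have $1/2\le R\le1/\omega_j$. By convexity of $1/x$, the reciprocal of the density under $\bar q$ is at most $\frac2b\sum_l\omega_j(z^l)^{-1}$. The $\chi^2$ divergence of the group is therefore at most

$$\frac2{b^3}\,\mathbb E_{\nu'^{\otimes b}}\left[\Big(\sum_lR(z^l)\phi_j(z^l)\Big)^2\sum_{l'}\omega_j(z^{l'})^{-1}\right].$$

Condition on the supports of the columns. Then $R$ and $\omega_j$ are fixed, and the $\phi_j(z^l)$ are independent with mean zero. So the cross terms of the square vanish. Each of the remaining $b^2$ terms has expectation at most $4V_j$, by $\nu'\le2\nu$ and $R\le1/\omega_j$. The group thus contributes at most $8V_j/b_j$.

By (9), $V_j\le C_\rho\ell Tw_j^2$. Summing over the hidden agents and using (11),

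$$\mathbb E\sum_j\frac{8V_j}{b_j}\le C_\rho\ell TW^2\,\mathbb E\frac1{N+1}\le C_\rho\,\frac{\ell T\bar K^2}n\le C_\rho\ell\Lambda .$$

Adding the three contributions proves the lemma. □
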